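# On the Stein effect for $\alpha$-divergence generalized posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the mean of a generalized posterior regularized by an $\alpha$-divergence is at least as accurate as the empirical loss minimizer at every value of the parameter. For a normal mean in dimension $d\ge3$, we determine for each positive $\alpha\ne1$ whether this holds for all priors, for some, or for none. If $\alpha<1-2/d$ and the regularization strength is at most $d(1-\alpha)-2$, the posterior mean is minimax for **every** prior and sample size. At the endpoint of this range it also satisfies an oracle inequality with leading constant one. If $1-2/d<\alpha\le1-2/d+4/d^2$, or if $\alpha>1$, it is minimax for **no** prior. In the remaining cases some priors work and others fail. The condition $\alpha<1-2/d$ also characterizes when recentring the usual confidence ball at the posterior mean can raise its coverage for all priors. The risk bound extends asymptotically, uniformly in the prior, to regular and possibly misspecified losses.

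## 1 Introduction

> *Sometimes a mathematical result is strikingly contrary to generally held belief even though an obviously valid proof is given.*
>
> Bradley Efron and Carl Morris, *Stein's paradox in statistics*, 1977 [EM77]

A Bayesian estimator normally pays for its accuracy near the prior with a loss of accuracy elsewhere. Under a Gaussian prior, for instance, the Bayes estimator of a normal mean has unbounded risk. Stein showed that from dimension three onwards one can improve on the sample mean in one region without losing anywhere [Ste56, JS61]. Bayes' rule achieves this only for special heavy-tailed priors, which need not resemble anyone's beliefs.

Generalized variational inference (GVI) [KJD22] keeps the prior and changes the rule, for example by penalizing departures from the prior with an $\alpha$-divergence instead of the Kullback–Leibler (KL) divergence. Casado-Telletxea and Rivasplata [CR26] recently found the asymptotic shape of these posteriors. Their width is of order $n^{-1/(2-d(1-\alpha))}$, and their credible regions are miscalibrated unless $\alpha=1$. That analysis needs $d<2/(1-\alpha)$, and the exponent blows up at the boundary.

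In this paper we turn from the spread of these posteriors to their location, and ask: *can the prior make the posterior mean worse than using no prior at all?* The boundary found in [CR26] turns out to be a threshold for the Stein effect. Exactly when $d>2/(1-\alpha)$, there is a range of regularization strengths in which no prior, however wrong, increases the risk. As $\alpha\to0$ this condition becomes Stein's $d>2$, and the posterior mean under a point prior becomes the positive-part James–Stein estimator. Just on the other side of the threshold, every prior increases the risk somewhere.

### 1.1 Contributions and related work

| Order of the divergence | Priors with a minimax posterior mean |
|---|---|
| $0<\alpha<1-\frac2d$ | all, if $\eta\le d(1-\alpha)-2$ |
| $\alpha=1-\frac2d$ | some but not all, for every $\eta$ |
| $1-\frac2d<\alpha\le1-\frac2d+\frac4{d^2}$ | none, for every $\eta$ |
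| $1-\frac2d+\frac4{d^2}<\alpha<1$ | some but not all, for every $\eta$ |
| $\alpha>1$ | none, for every $\eta$ |

*Table 1. The normal location model with $d\ge3$, at any sample size. Priors are proper, and $\eta$ is the regularization strength.*

Explicit GVI solutions come from convex duality. See [Alq21] and, for exact attainment criteria, [WN26]. Singular parts in such optimization problems are classical [BL93]. Convergence rates under prior misspecification for bounded divergences appear in [MGD25], and [CR26] gives the counterpart for $\alpha$-divergences of the Bernstein–von Mises theorem in [Mil21]. We know of no earlier minimaxity result for these posteriors.

For ordinary Bayes rules, proper minimax priors exist precisely when $d\ge5$ [Str71, Str72], and [FSW98] constructs large families of them. Our basic tools, the unbiased risk estimate and its link with superharmonic functions, are Stein's [Ste81]. George [Geo86] mixed superharmonic functions to obtain minimax shrinkage towards several targets, and [BSG26] recently obtained such estimators from proper priors. In these constructions the prior is designed for minimaxity, whereas ours is arbitrary. Our oracle inequality follows the method of [LB06, DT08] for exponential weights, which are not minimax in general.

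Hwang and Casella [HC82, HC84] proved that recentring the usual confidence ball at a positive-part James–Stein estimator raises its coverage, for a range of shrinkage constants. The recentring results surveyed in [CH12] concern shrinkage towards one point or subspace and rely on its symmetry. An arbitrary prior has no symmetry, so different arguments are needed.

Our contributions are the following.

1. **A Stein effect for arbitrary priors.** For $\alpha<1-2/d$ we prove minimaxity for all priors, over a range of $\eta$ that is asymptotically sharp as $d\to\infty$. One value of $\eta$ gives both minimaxity and an oracle inequality.
2. **Improved coverage for arbitrary priors.** In the same regime, the recentred confidence ball covers with more than the nominal probability when $\eta$ is small. In high dimension this holds over almost the entire minimax range.
3. **The phase diagram.** We prove the rest of Table 1, including a second transition at $\alpha=1-2/d+4/d^2$ that is not visible in the limit laws of [CR26].
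4. **General losses.** We prove an asymptotic version of the risk bound for arbitrary sequences of priors.

Section 2 fixes notation, and Section 3 states the results. Section 4 treats a prior made of finitely many guesses, and Section 5 lists what remains open. The proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Generalized variational inference

A *prior* is any Borel probability measure $\Pi$ on $\mathbb R^d$. Let $\ell_n$ be an empirical loss with unique minimizer $\theta_n$, and put $\Delta_n=\ell_n-\ell_n(\theta_n)$. For $\eta>0$, the generalized posterior $Q_n^\star$ minimizes
$$
J(Q)=\int\Delta_n\,dQ+\frac\eta nD_\alpha(Q\|\Pi),\qquad
D_\alpha(Q\|\Pi)=\frac{1-\int s^\alpha\,d\Pi}{\alpha(1-\alpha)},\tag{1}
$$
over probability measures with Lebesgue decomposition $Q=s\Pi+Q^\perp$. For $\alpha>1$ we set $D_\alpha=\infty$ unless $Q^\perp=0$. This is the standard $\alpha$-divergence. Remark 3.2 discusses the extra constraint $Q\ll\Pi$ used in [CR26].

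We write $m_n=\int\theta\,dQ_n^\star$. For $\alpha\in(0,1)$ we put
$$
\kappa=\frac1{1-\alpha},\qquad \nu=2\kappa-d,\qquad \eta_*=d(1-\alpha)-2=\frac{d-2\kappa}{\kappa}.
$$
When $\nu>0$, it is the number of degrees of freedom of the Student limit in [CR26].

### 2.2 Risk and coverage

Except in Section 3.3, the data are i.i.d. $\mathcal N(\theta_0,I_d)$ and the loss is the negative log-likelihood. Thus $\theta_n$ is the sample mean and $\Delta_n(\theta)=\|\theta-\theta_n\|^2/2$. The risk of the posterior mean is
$$
R_n(\theta_0)=n\,\mathbb E_{\theta_0}\|m_n-\theta_0\|^2 .
$$
The sample mean is minimax with constant risk $d$. Hence $m_n$ is *minimax* if and only if $R_n\le d$ everywhere.

Fix $\beta\in(0,1)$, and let $z^2$ be the $(1-\beta)$-quantile of $\chi^2_d$. The *recentred ball* is
$$
C_n=\{\theta:\sqrt n\,\|\theta-m_n\|\le z\}.
$$
It has the volume of the usual confidence ball, whose coverage is $1-\beta$.

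The map $\theta\mapsto\sqrt n\,\theta$ turns the problem into one with $n=1$ and a dilated prior. It does not change $\eta$, the risk or the coverage. In statements about all priors we may therefore take $n=1$.

## 3 Main results

We assume $d\ge3$ throughout. The first proposition is the usual duality formula, including the singular part.

**Proposition 3.1 (Explicit solution).** *Let $\alpha\in(0,1)$ and $\zeta=n\Delta_n/(\kappa\eta)$. Define*
$$
\lambda=\inf\Big\{\lambda'>0:\int(\lambda'+\zeta)^{-\kappa}d\Pi\le1\Big\}\in[0,1],\qquad r=(\lambda+\zeta)^{-\kappa}.
$$
*The unique minimizer of (1) is*
$$
Q_n^\star=r\,\Pi+(1-W)\,\delta_{\theta_n},\qquad W=\int r\,d\Pi=\min\Big\{1,\int\zeta^{-\kappa}d\Pi\Big\},\tag{2}
$$
*and it satisfies $\int\zeta\,dQ_n^\star\le1$.*

**Remark 3.2.** If $\nu\ge0$ and $\Pi$ has a positive continuous density, then $W=1$ and (2) is the posterior of [CR26]. For any prior with full support, the constraint $Q\ll\Pi$ does not change the infimum of (1), and the means along every minimizing sequence converge to $m_n$. This is verified after Lemma A.1. For such priors the two conventions therefore lead to the same estimator.

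### 3.1 The case $d>2/(1-\alpha)$

**Theorem 3.3 (Risk under an arbitrary prior).** *Let $\alpha\in(0,1)$ and $d>2\kappa$. The following hold for every $\Pi$, $n$ and $\theta_0$.*

1. *We have $R_n(\theta_0)\le d-2\kappa(\eta_*-\eta)\,\mathbb E_{\theta_0}W$. In particular, $m_n$ is minimax if $\eta\le\eta_*$, and $R_n<d$ everywhere if $\eta<\eta_*$.*
2. *If $\eta\ge\eta_*$, then*
$$
R_n(\theta_0)\le\inf_Q\Big\{n\int\|\theta-\theta_0\|^2dQ+2\eta D_\alpha(Q\|\Pi)\Big\}+4\kappa .
$$

Both parts apply at $\eta=\eta_*$. A wrong prior then costs nothing relative to the sample mean, while a good prior yields a bound of the kind known for Gibbs posteriors [DT08].

The threshold comes from a bound on degrees of freedom. Whatever the prior, the Jacobian of $\theta_n\mapsto m_n$ is positive semidefinite, with trace at most $(1-W)d+2\kappa W$. When $d>2\kappa$ this map therefore contracts volume, which leads to the next result.

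**Theorem 3.4 (Frequentist coverage).** *Let $\alpha,\beta\in(0,1)$ and $d>2\kappa$. The inequality*
$$
\mathbb P_{\theta_0}(\theta_0\in C_n)>1-\beta\qquad\text{for all }\Pi,\ n\text{ and }\theta_0
$$
*holds in each of the following cases:*

1. *$\eta\le\eta_0$, where $\eta_0>0$ depends only on $(d,\alpha,\beta)$;*
2. *$\eta\le(1-\varepsilon)\eta_*$ and $d\ge d_0$, where $\varepsilon\in(0,1)$ is arbitrary and $d_0$ depends only on $(\alpha,\beta,\varepsilon)$.*

For large $d$, neither theorem can be extended much beyond $\eta_*$.

**Proposition 3.5 (Sharpness of $\eta_*$).** *Fix $\alpha,\beta,\varepsilon\in(0,1)$. If $d$ is large enough, $\eta\ge(1+\varepsilon)\eta_*$ and $\Pi=\delta_0$, then some $\theta_0$ has $R_n(\theta_0)>d$ and $\mathbb P_{\theta_0}(\theta_0\in C_n)<1-\beta$.*

### 3.2 The remaining cases and a second phase transition

**Theorem 3.6.** *Let $\eta>0$ be arbitrary.*

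1. *Let $\alpha\in(0,1)$, $\nu\ge0$ and $\Pi=\delta_0$. For every $n$ and $\beta$, we have $R_n(\theta_0)>d$ and $\mathbb P_{\theta_0}(\theta_0\in C_n)<1-\beta$ once $\|\theta_0\|$ is large enough.*
2. *Suppose that $\alpha\in(0,1)$ and $0<\nu\le 2d/(d-2)$, or that $\alpha>1$. Then $m_n$ is not minimax for any prior or any $n$.*
3. *Let $\alpha\in(0,1)$, and let $\Pi$ have density $\pi(\theta)\propto(1+\|\theta\|^2)^{-q/2}$. Suppose that either*
$$
\nu=0,\quad d<q\le2d-2,\qquad\text{or}\qquad \nu>\frac{2d}{d-2},\quad d<q<\frac{(d-2)\nu}2 .
$$
*Then there is $n_0$ such that $R_n(\theta_0)<d$ for all $n\ge n_0$ and all $\theta_0$.*

By dilation, part 3 provides a minimax prior at every sample size. Since $\nu=2d/(d-2)$ corresponds to $\alpha=1-2/d+4/d^2$, this completes Table 1.

The second transition is related to a finding of [CR26]: the squared posterior width is proportional to $\pi^{2/\nu}$. For the priors of part 3 with $\nu>0$, the proof shows that $m_n-\theta_n$ is asymptotically a multiple of $\nabla\pi^{2/\nu}(\theta_n)$. This shift lowers the risk if $\pi^{2/\nu}$ is strictly superharmonic. A positive superharmonic function cannot decay faster than $\|\theta\|^{2-d}$, so such a $\pi$ can be integrable only if $(d-2)\nu/2>d$.

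### 3.3 General losses

We now drop the normal model.

**Assumption 3.7 (Regular loss).** Almost surely there are symmetric matrices $H_n\to H_0$ and constants $\varepsilon_0,c_0,c_1>0$ such that, for all large $n$,
$$
\big|\Delta_n(\theta_n+h)-\tfrac12h^\top H_nh\big|\le c_0\|h\|^3\quad(\|h\|<\varepsilon_0),
$$
$$
\Delta_n(\theta_n+h)\ge c_1\min\{\|h\|^2,\|h\|\}\quad(h\in\mathbb R^d).
$$
Moreover, $\sqrt n(\theta_n-\theta_0)\Rightarrow\mathcal N(0,\Sigma)$. The matrices $H_0$ and $\Sigma$ are deterministic and positive definite.

The first condition is the local expansion of [Mil21, CR26]. The second follows from it when $\ell_n$ is convex. Put $\Lambda=H_0^{1/2}\Sigma H_0^{1/2}$, so that $\operatorname{tr}\Lambda$ is the asymptotic risk of $\theta_n$ in the norm defined by $H_0$.

**Theorem 3.8.** *Suppose that Assumption 3.7 holds, $\alpha\in(0,1)$, and*
$$
0<\eta\le(1-\alpha)\operatorname{tr}\Lambda-2\|\Lambda\|_{\rm op}.
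$$
*Then, for every deterministic sequence of priors $\Pi_n$ and every $T<\infty$,*
$$
\limsup_{n\to\infty}\ \mathbb E\min\big\{T,\ n\|H_0^{1/2}(m_n-\theta_0)\|^2\big\}\le\operatorname{tr}\Lambda .
$$

For a regular, correctly specified likelihood, $\Lambda=I_d$ and the condition is again $\eta\le\eta_*$. The theorem allows priors concentrated at distance $O(n^{-1/2})$ from $\theta_0$, which affect the estimator at first order.

## 4 Example: finitely many prior guesses

Return to the normal model. For a single guess $\Pi=\delta_0$, formula (2) gives
$$
m_n=\left[1-\Big(\frac{2\kappa\eta}{n\|\theta_n\|^2}\Big)^{\kappa}\right]_+\theta_n.\tag{3}
$$
As $\alpha\to0$, which is the reverse KL limit, this becomes the positive-part James–Stein estimator with constant $2\eta$. The condition $\eta\le\eta_*$ becomes the classical range $2\eta\le2(d-2)$.

Now let $\Pi$ be uniform on $K\ge2$ arbitrary points $t_1,\dots,t_K$. Then $D_\alpha(\delta_{t_j}\|\Pi)\le\alpha^{-1}\log K$ and $\eta_*/\alpha\le d/(\kappa-1)$. Choose $\kappa=1+\sqrt{d\log K/2}$ and $\eta=\eta_*$. Provided $2\kappa<d$, Theorem 3.3 gives
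$$
R_n(\theta_0)\le\min\Big\{d,\ \ n\min_j\|t_j-\theta_0\|^2+4\sqrt{2d\log K}+4\Big\}.
$$
One minimax estimator thus has risk $o(d)$ at each of $e^{o(d)}$ guesses, with no condition on their separation.

For the Hellinger case $\alpha=1/2$ simulated in [CR26], no prior gives a minimax mean when $d=3$. Some priors do when $d=4$. All priors do when $d\ge5$ and $\eta\le d/2-2$, which includes $\eta=1$ as soon as $d\ge6$.

## 5 Conclusions and future work

Beyond the dimension at which the Student limit of [CR26] ceases to exist, the $\alpha$-divergence posterior turns any prior into a minimax estimator and an improved confidence ball, provided $\eta$ is suitably bounded. Below that dimension minimaxity requires special priors, and for an explicit interval of $\alpha$ it is impossible.

Three questions remain open here. First, we have shown that $\eta_*$ is optimal only as $d\to\infty$, and we have not computed $\eta_0$ or $d_0$. Second, the ball $C_n$ takes only its centre from the posterior, so our results do not repair the credible regions studied in [CR26]. Third, outside the normal model we have only an asymptotic risk bound.

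## References

- **[Alq21]** P. Alquier. Non-exponentially weighted aggregation: regret bounds for unbounded loss functions. *ICML*, 2021.
- **[BL93]** J. M. Borwein and A. S. Lewis. Partially-finite programming in $L_1$ and the existence of maximum entropy estimates. *SIAM J. Optim.* 3, 1993.
- **[BSG26]** P. Bhagwat, W. E. Strawderman and E. I. George. Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717, 2026.
- **[CH12]** G. Casella and J. T. G. Hwang. Shrinkage confidence procedures. *Statist. Sci.* 27, 2012.
- **[CR26]** I. Casado-Telletxea and O. Rivasplata. On the asymptotic behaviour of $\alpha$-divergence generalized posteriors. arXiv preprint, October 2026.
- **[DT08]** A. Dalalyan and A. B. Tsybakov. Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. *Mach. Learn.* 72, 2008.
- **[EM77]** B. Efron and C. Morris. Stein's paradox in statistics. *Scientific American* 236, 1977.
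- **[FSW98]** D. Fourdrinier, W. E. Strawderman and M. T. Wells. On the construction of Bayes minimax estimators. *Ann. Statist.* 26, 1998.
- **[Geo86]** E. I. George. Minimax multiple shrinkage estimation. *Ann. Statist.* 14, 1986.
- **[HC82]** J. T. Hwang and G. Casella. Minimax confidence sets for the mean of a multivariate normal distribution. *Ann. Statist.* 10, 1982.
- **[HC84]** J. T. Hwang and G. Casella. Improved set estimators for a multivariate normal mean. *Statist. Decisions*, Suppl. 1, 1984.
- **[JS61]** W. James and C. Stein. Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.*, 1961.
- **[KJD22]** J. Knoblauch, J. Jewson and T. Damoulas. An optimization-centric view on Bayes' rule. *J. Mach. Learn. Res.* 23, 2022.
- **[LB06]** G. Leung and A. R. Barron. Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* 52, 2006.
- **[MGD25]** T. Mildner, P. Giampouras and T. Damoulas. Rates of convergence of generalised variational inference posteriors under prior misspecification. Preprint, 2025.
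- **[Mil21]** J. W. Miller. Asymptotic normality, concentration, and coverage of generalized posteriors. *J. Mach. Learn. Res.* 22, 2021.
- **[Ste56]** C. Stein. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp.*, 1956.
- **[Ste81]** C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1981.
- **[Str71]** W. E. Strawderman. Proper Bayes minimax estimators of the multivariate normal mean. *Ann. Math. Statist.* 42, 1971.
- **[Str72]** W. E. Strawderman. On the existence of proper Bayes minimax estimators of the mean of a multivariate normal distribution. *Proc. Sixth Berkeley Symp.*, 1972.
- **[WN26]** J. Westerhout and H. D. Nguyen. Exact solutions to unrestricted generalized variational inference problems. arXiv:2606.25492, 2026.

## Appendix A. Proofs for the main results

The letter $C$ denotes positive constants that may change from line to line.

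### Proof of Proposition 3.1

For $Q=s\Pi+Q^\perp$ and any $\lambda'\ge0$,
$$
\begin{aligned}
\frac n{\kappa\eta}J(Q)&=\frac1\alpha-\lambda'+\int\Big[(\lambda'+\zeta)s-\frac{s^\alpha}\alpha\Big]d\Pi+\int(\lambda'+\zeta)\,dQ^\perp\\
&\ge\frac1\alpha-\lambda'-\frac1{\kappa-1}\int(\lambda'+\zeta)^{1-\kappa}d\Pi ,
\end{aligned}\tag{4}
$$
because the bracket is uniquely minimized at $s=(\lambda'+\zeta)^{-\kappa}$.

If $\lambda>0$, continuity gives $W=1$. If $\lambda=0$, monotone convergence gives $W\le1$, and hence $\Pi(\{\theta_n\})=0$. In both cases, (2) is the only probability measure attaining equality in (4) with $\lambda'=\lambda$. Finally, $(\lambda+\zeta)r=r^\alpha$, so $\int\zeta\,dQ_n^\star\le\int r^\alpha d\Pi\le W^\alpha\le1$. ∎

### The posterior mean map

In the normal model, regard all quantities as functions of $x=\theta_n$. Write $J_x$ for the objective, $V(x)$ for its minimum, $m(x)$ for the posterior mean, and $g(x)=m(x)-x$.

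For $\alpha\in(0,1)$, put $c=2\kappa\eta/n$ and $a(x)=c\lambda\in[0,c]$. With $u=t-x$,
$$
r=\frac{c^\kappa}{(a(x)+\|u\|^2)^{\kappa}},\qquad g(x)=\int u\,r\,d\Pi(t),\qquad W(x)=\min\Big\{1,\int \frac{c^\kappa\,d\Pi(t)}{\|u\|^{2\kappa}}\Big\}.
$$
By (4), $V=c/(2\alpha)-\Phi$, where
$$
\Phi(x)=\min_{a\ge0}F(a,x),\qquad F(a,x)=\frac a2+\frac{c^\kappa}{2(\kappa-1)}\int(a+\|t-x\|^2)^{1-\kappa}d\Pi(t).\tag{5}
$$
The minimum is attained at $a(x)$. In particular, $0<\Phi\le c/(2\alpha)$.

**Lemma A.1.** *For every $\alpha\in(0,1)$ and every prior, the following hold.*

1. *$\|g\|^2\le cW$.*
2. *The map $g$ is Lipschitz. Almost everywhere, $Dg=-WI+\Gamma$, where $\Gamma$ is symmetric, positive semidefinite and satisfies $\operatorname{tr}\Gamma\le2\kappa W$. Hence $0\preceq Dm\preceq2\kappa I$ and $\operatorname{div}g\le-(d-2\kappa)W$.*
3. *$g=\nabla\Phi$. If $J_x(Q)<\infty$, the mean $\mu_Q$ of $Q$ satisfies $\|\mu_Q-m(x)\|^2\le4\kappa\,(J_x(Q)-V(x))$.*

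*Proof.* (1) Proposition 3.1 gives $\int\|u\|^2r\,d\Pi\le c$. Apply the Cauchy–Schwarz inequality.

(2) By the implicit function theorem, $a$ is smooth on the open set $\{a>0\}$. For $\varepsilon>0$ the set $\{a<\varepsilon\}$ is also open, so $a_\varepsilon=\max\{a,\varepsilon\}$ is locally Lipschitz. Define
$$
\rho=a_\varepsilon+\|u\|^2,\qquad r_\varepsilon=c^\kappa\rho^{-\kappa},\qquad W_\varepsilon=\int r_\varepsilon\,d\Pi\le1,\qquad g_\varepsilon=\int u\,r_\varepsilon\,d\Pi .
$$
Let $\sigma$ be the finite measure $(r_\varepsilon/\rho)\Pi$.

On $\{a>\varepsilon\}$, differentiating $W_\varepsilon=1$ gives $\nabla a_\varepsilon=2\bar u$, where $\bar u=\int u\,d\sigma/\sigma(\mathbb R^d)$. On the complement, $\nabla a_\varepsilon=0$ almost everywhere, and we set $\bar u=0$. In either case,
$$
Dg_\varepsilon+W_\varepsilon I=2\kappa\int u(u-\bar u)^\top d\sigma=2\kappa\int(u-\bar u)(u-\bar u)^\top d\sigma .
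$$
This matrix is positive semidefinite, with trace at most $2\kappa\int\|u\|^2d\sigma\le2\kappa W_\varepsilon$. The maps $g_\varepsilon$ are therefore uniformly Lipschitz.

As $\varepsilon\downarrow0$, dominated convergence gives $g_\varepsilon\to g$ and $W_\varepsilon\to W$ pointwise. Thus $Dg_\varepsilon\to Dg$ weak-$*$ in $L^\infty$, and the linear inequalities pass to the limit.

(3) Put $\psi(x)=\|x\|^2/2-V(x)$. The function $x\mapsto\|x\|^2/2-J_x(Q)$ is affine with slope $\mu_Q$. Hence $\psi$ is convex, and
$$
\psi(x+h)\ge\psi(x)+\mu_Q\cdot h-(J_x(Q)-V(x)).\tag{6}
$$
In particular, $m(x)$ is a subgradient of $\psi$ at $x$. Since $m$ is continuous, $\nabla\psi=m$, which gives $g=\nabla\Phi$. By part 2, $\psi(x+h)\le\psi(x)+m(x)\cdot h+\kappa\|h\|^2$. Combine this with (6) at $h=(\mu_Q-m(x))/(2\kappa)$. ∎

To verify Remark 3.2, replace $\delta_x$ in (2) by $\Pi(\cdot\mid B_\varepsilon(x))$. The resulting measure has $\Pi$-density at least $r$, so its objective is at most $V(x)+\varepsilon^2/2$. The claim about minimizing sequences then follows from Lemma A.1(3).

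Since $g$ is bounded and Lipschitz, Gaussian integration by parts gives Stein's formula [Ste81]:
$$
R_n(\theta_0)=d+\mathbb E_{\theta_0}\big[n\|g(\theta_n)\|^2+2\operatorname{div}g(\theta_n)\big].\tag{7}
$$

### Proof of Theorem 3.3

(1) By Lemma A.1,
$$
n\|g\|^2+2\operatorname{div}g\le\big(2\kappa\eta-2(d-2\kappa)\big)W=-2\kappa(\eta_*-\eta)W .
$$
Apply (7), and note that $W>0$ everywhere.

(2) Since $\int r^\alpha d\Pi\le W^\alpha\le1-\alpha(1-W)$, we have $D_\alpha(Q_n^\star\|\Pi)\ge\kappa(1-W)$. For $\eta\ge\eta_*$ it follows that
$$
d+2\operatorname{div}g\le4\kappa-d+2\kappa\eta_*(1-W)\le4\kappa-d+2\eta D_\alpha(Q_n^\star\|\Pi).
$$
Jensen's inequality gives $\|g\|^2\le\int\|\theta-x\|^2dQ_n^\star$. By (7),
$$
R_n(\theta_0)\le2n\,\mathbb EV(\theta_n)-d+4\kappa .
$$
For any fixed $Q$, use $V(\theta_n)\le J_{\theta_n}(Q)$ and $n\mathbb E\|\theta-\theta_n\|^2=n\|\theta-\theta_0\|^2+d$. ∎

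### Proof of Theorem 3.4

By dilating and translating the prior, we may take $n=1$ and $\theta_0=0$. Let $X\sim\mathcal N(0,I_d)$, let $B$ be the closed ball of radius $z$ about the origin, and let $A=m^{-1}(B)$. The coverage is $\mathbb P(X\in A)$.

**Part 1.** Here constants depend only on $(d,\alpha,\beta)$. Let $\varphi$ be the density of $X$, and let $\varphi_z$ be its value on $\partial B$. With $|\cdot|$ denoting volume,
$$
\mathbb P(X\in A)-(1-\beta)=\varphi_z\,(|A|-|B|)-\int_{A\triangle B}|\varphi-\varphi_z|\,dx.\tag{8}
$$
Assume $\sqrt c\le z/2$. Since $\|g\|\le\sqrt c$, we have $B_{z/2}(0)\subseteq A\subseteq \overline B_{3z/2}(0)$. Put
$$
M=c^\kappa\int(z+\|t\|)^{-2\kappa}d\Pi(t)\in(0,1).
$$
Then $W\ge M$ on $B$.

*The volume gained.* The map $m$ is onto, by Brouwer's theorem applied to $x\mapsto y-g(x)$. Lemma A.1 and the inequality of arithmetic and geometric means give
$$
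0\le\det Dm\le\big(1-(1-2\kappa/d)W\big)^d\le1-(1-2\kappa/d)W .
$$
The area formula gives $|B|\le\int_A\det Dm$. Therefore
$$
|A|-|B|\ge(1-2\kappa/d)\int_AW\,dx\ge M/C.\tag{9}
$$

*The boundary term.* Let $x\in A\triangle B$, $y=zx/\|x\|$ and $\tau=\|x-y\|$. Then $\tau\le\|g(x)\|\le\sqrt c$. The points $t$ with $\|u\|\le\tau/2$ contribute at most $\tau/2$ to $\|g(x)\|$, so
$$
\frac\tau2\le\int_{\|u\|>\tau/2}\|u\|\,r\,d\Pi .
$$
On this range, $\|t-y\|\le3\|u\|$. The part of the integral with $\|t\|\le2z$ is thus at most $Ch(y)$, where
$$
h(y)=c^\kappa\int_{\|t\|\le2z}\|t-y\|^{1-2\kappa}d\Pi(t).
$$
For $\|t\|>2z$ we have $\|u\|\ge(z+\|t\|)/6$. By Cauchy–Schwarz, that part is at most
$$
\Big(c\int_{\|t\|>2z}r\,d\Pi\Big)^{1/2}\le C\sqrt{cM}.
$$
One of the two parts is at least $\tau/4$. Using $\tau\le\sqrt c$ as well, we obtain
$$
\tau^2\le C\big(\sqrt c\,h(y)+cM\big).
$$

Because $2\kappa-1<d-1$, the integral of $\|t-y\|^{1-2\kappa}$ over $y\in\partial B$ is bounded uniformly in $t$. Hence $\int_{\partial B}h\le Cc^\kappa\Pi(\|t\|\le2z)\le CM$. Integration in polar coordinates now gives
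$$
\int_{A\triangle B}|\varphi-\varphi_z|\,dx\le C\int_{A\triangle B}\tau\,dx\le C\sqrt c\,M .
$$
Together with (9), this makes (8) positive whenever $c=2\eta$ is below a constant that does not depend on $\Pi$.

**Part 2.** Now constants depend only on $(\alpha,\beta,\varepsilon)$, and $o(1)$ refers to $d\to\infty$, uniformly in $\Pi$ and $\eta$. We have $z=\sqrt d+O(1)$ and $c\le2(1-\varepsilon)(d-2\kappa)$.

Write $X=(z+S)\omega$, where $\omega$ is uniform on the unit sphere and independent of $S$. Let $G$ be the distribution function of $S$, so that $G(0)=1-\beta$. We use the following standard properties of the $\chi_d$ law, which hold uniformly in large $d$: the variable $S$ is tight, $|G'|+|G''|\le C$, and $G(s)-G(0)\ge\min\{s,1\}/C$ for $s\ge0$.

*Step 1: averages of $W$.* Put
$$
w=\min\Big\{1,\ c^\kappa\int(z^2+\|t\|^2)^{-\kappa}d\Pi(t)\Big\}>0,\qquad W^*(\omega)=\sup_{\varrho\ge z/2}W(\varrho\omega).
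$$
The ratio $\|t-\varrho\omega\|^2/(\|t\|^2+\varrho^2)$ lies between $1-|\omega\cdot\hat t|$ and $1+|\omega\cdot\hat t|$, where $\hat t$ is a unit vector along $t$. Moreover, $\mathbb E(1\pm|\omega_1|)^{-\kappa}\to1$ and $\mathbb E(z/\|X\|)^{2\kappa}\le C$. Integrating these bounds against $\Pi$ gives
$$
\frac1{|B|}\int_BW\ge(1-o(1))w,\qquad \mathbb EW(z\omega)\le(1+o(1))w,\qquad \mathbb EW^*+\mathbb EW(X)\le Cw.\tag{10}
$$
For the first inequality we used $\min\{1,bv\}\ge v\min\{1,b\}$ for $0\le v\le1$.

*Step 2: the radial displacement.* Let $N(x)=\|m(x)\|-\|x\|$. Then $X\in A$ if and only if $S+N(X)\le0$. On the sphere, $N(z\omega)\le\omega\cdot g+\|g\|^2/(2z)$. The divergence theorem, Lemma A.1 and (10) give, for large $d$,
$$
\mathbb EN(z\omega)\le\frac z{d|B|}\int_B\operatorname{div}g+\frac c{2z}\,\mathbb EW(z\omega)\le-\mu,\qquad \mu:=\frac{\varepsilon\sqrt d\,w}2 .
$$
For almost every $x$ with $\|x\|\ge z/2$,
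$$
\|\nabla N\|\le\|Dg\|_{\rm op}+\frac{2\|g\|}{\|x\|}\le C\sqrt W .
$$
This bound also holds almost everywhere on $\{m=0\}$, where $\|\nabla N\|=1$ and $\|g\|=\|x\|$.

The Poincaré inequality on the unit sphere has constant $1/(d-1)$. It gives $\operatorname{Var}N(\varrho\omega)\le C\,\mathbb EW^*\le Cw$ for almost every $\varrho\in(z/2,z)$, and hence for $\varrho=z$ by continuity. Set $Y=N(z\omega)-\mathbb EN(z\omega)$ and $\xi=C\sqrt{W^*}$. Integrating the gradient bound along almost every ray, we get
$$
N((z+s)\omega)\le Y-\mu+\xi|s|\qquad(s\ge-z/2),\tag{11}
$$
where $\mathbb EY=0$, $\xi\le C$ and $\mathbb EY^2+\mathbb E\xi^2\le Cw$.

*Step 3: large $\mu$.* Choose a constant $s_0$ such that $\mathbb P(|S|>s_0)+\mathbb P(|Y|>s_0)<\beta$. If $\mu\ge\mu_0:=(2+C)s_0$, then (11) shows that $X\in A$ whenever $|S|,|Y|\le s_0$. The coverage then exceeds $1-\beta$.

*Step 4: small $\mu$.* Suppose that $\mu<\mu_0$, so that $w=o(1)$. Put $s_*=\mu-Y-2\xi|\mu-Y|$. If $\xi\le1/2$ and $-z/2\le S\le s_*$, then
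$$
S+\xi|S|\le s_*+\xi|s_*|\le\mu-Y,
$$
and (11) gives $X\in A$.

The event $\{\xi>1/2\}$ has probability at most $Cw$. If $S<-z/2$ and $X\notin A$, then $\|g(X)\|>z/2$, which forces $W(X)\ge1/C$. By (10), this event also has probability at most $Cw$. Therefore $\mathbb P(X\in A)\ge\mathbb EG(s_*)-Cw$.

Taylor's formula gives
$$
G(s_*)\ge G(\mu)-G'(\mu)Y-CY^2-C\xi(\mu+|Y|).
$$
Taking expectations, and using $w=2\mu/(\varepsilon\sqrt d)$,
$$
\mathbb P(X\in A)-(1-\beta)\ge G(\mu)-G(0)-Cw-C\sqrt w\,\mu\ge\mu\,\big(1/C-o(1)\big)>0 .
$$
∎

### Proof of Proposition 3.5

Take $n=1$. For large $d$ we have $c\ge(2+\varepsilon)d$. Choose $\theta_0$ with $\|\theta_0\|^2=c-d$. Then $\|\theta_n\|^2$ has mean $c$ and variance at most $4c$, so $\|\theta_n\|^2/c\to1$ in probability as $d\to\infty$, uniformly in such $c$.

By (3), $\|m_n\|=o_{\mathbb P}(\sqrt c)$. Hence $\|m_n-\theta_0\|^2=(c-d)(1+o_{\mathbb P}(1))$. This exceeds $(1+\varepsilon/2)d$ with probability tending to one. Since $z^2/d\to1$, both claims follow. ∎

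### Proof of Theorem 3.6

**Part 1.** Take $n=1$. By (3), for $\|x\|^2>c$,
$$
\|g\|^2+2\operatorname{div}g=c^{2\kappa}\|x\|^{2-4\kappa}+2\nu c^\kappa\|x\|^{-2\kappa}.
$$
As $\|\theta_0\|\to\infty$, this region contributes at least $\|\theta_0\|^{2-4\kappa}/C$ to (7). The contribution of $\{\|x\|^2\le c\}$ is exponentially small. Thus $R_n(\theta_0)>d$ for large $\|\theta_0\|$.

For the coverage, translate so that $\theta_0=0$ and $\Pi=\delta_t$, with $L=\|t\|\to\infty$, and use (8). On the bounded set $A$, the map $m$ is injective and $W\asymp L^{-2\kappa}$. Since $\nu\ge0$,
$$
\det Dm=(1-W)^{d-1}\big(1+(2\kappa-1)W\big)\ge1-CW^2 .
$$
It follows that $|A|-|B|\le CL^{-4\kappa}$.

Put $e=\|g(0)\|\asymp L^{1-2\kappa}$. Uniformly on $B$ we have $g=g(0)+o(e)$. Hence $B\setminus A$ contains every $x$ with $z-e/4\le\|x\|\le z$ and $x\cdot g(0)\ge e\|x\|/2$. The integral in (8) is therefore at least $e^2/C\asymp L^{2-4\kappa}$, and (8) is negative for large $L$.

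**Part 2.** Take $n=1$. When $\alpha>1$, the minimizer has $\Pi$-density $[\lambda-(\alpha-1)\Delta_n/\eta]_+^{1/(\alpha-1)}$, where $\lambda$ is a normalizing scalar [WN26, CR26]. It has compact support, so its mean exists.

For either range of $\alpha$, comparison with one fixed $Q$ gives $0\le V(x)\le C(1+\|x\|^2)$. Inequality (6) also remains valid. Thus $V$ is locally Lipschitz, $g=-\nabla V$ almost everywhere, and $g$ has at most linear growth. Put $\bar V=V*\varphi$. By Jensen's inequality,
$$
R_1(\theta_0)-d=\mathbb E\|g\|^2+2\,\mathbb E\big[(\theta_n-\theta_0)\cdot g\big]\ge\|\nabla\bar V(\theta_0)\|^2-2\nabla^2\bar V(\theta_0),
$$
where $\nabla^2$ denotes the Laplacian.

Suppose that $m$ is minimax. Then $-\bar V$ and $e^{-\bar V/2}$ are both superharmonic. By the minimum principle, every smooth positive superharmonic function $f$ on $\mathbb R^d$ satisfies
$$
f(x)\ge\|x\|^{2-d}\min_{\|y\|=1}f(y)\qquad(\|x\|\ge1).\tag{12}
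$$

*The case $\alpha>1$.* Applying (12) to $e^{-\bar V/2}$ gives $\bar V(x)\le C\log(2+\|x\|)$. The ball $B_{L^2}(0)$ contains at least $L^d/C$ disjoint balls of radius $L$. One of them, $B'=B_L(x_L)$, has $\Pi(B')\le CL^{-d}$.

Let $\|x-x_L\|\le1$ and $Q=s\Pi$. If $Q(B')\le1/2$, then $J_x(Q)\ge(L-1)^2/4$. Otherwise, Hölder's inequality gives
$$
\int s^\alpha d\Pi\ge2^{-\alpha}\,\Pi(B')^{1-\alpha}\ge L^{d(\alpha-1)}/C .
$$
So on $B_1(x_L)$, the function $V$ is at least a constant times a positive power of $L$. Since $V\ge0$, the same is true of $\bar V(x_L)$. This contradicts the logarithmic bound.

*The case $0<\nu\le2d/(d-2)$.* The function $\Phi*\varphi=c/(2\alpha)-\bar V$ is positive and superharmonic. By (12), its integral over $\{L\le\|x\|\le2L\}$ is at least $L^2/C$. Put $E_L=\{L/2\le\|x\|\le3L\}$. Since $\Phi$ is bounded and $\varphi$ has Gaussian tails,
$$
\liminf_{L\to\infty}L^{-2}\int_{E_L}\Phi\,dx>0.\tag{13}
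$$

Fix $b>0$, and use the constant $a=bL^{2-d}$ in (5). Splitting the prior at $\|t\|=L/4$ gives
$$
\int_{E_L}\Phi\,dx\le CbL^2+CL^{2-\nu}+C\,\Pi(\|t\|>L/4)\int_{\|u\|\le3L}(a+\|u\|^2)^{1-\kappa}du,
$$
with $C$ independent of $b$ and $L$. Here we used that, among sets of a given volume, a centred ball maximizes the integral of a radially decreasing function.

The last integral is $O(L^{2-\nu})$ if $\nu<2$, and $O(\log L)$ if $\nu=2$. If $\nu>2$, it is
$$
O(a^{1-\nu/2})=O\big(L^{(d-2)(\nu-2)/2}\big).
$$
Since $\nu\le2d/(d-2)$, it is $O(L^2)$ in all three cases. As $\Pi(\|t\|>L/4)\to0$, we obtain $\limsup L^{-2}\int_{E_L}\Phi\le Cb$. Letting $b\downarrow0$ contradicts (13).

**Part 3.** Write $\langle x\rangle=(1+\|x\|^2)^{1/2}$. Since $\nu\ge0$ and $\pi$ is positive and continuous, $0<a(x)\le c$ for all $x$. Thus $\Phi$ is smooth. Differentiating $\partial_aF(a(x),x)=0$ gives
$$
g=\nabla_xF,\qquad \operatorname{div}g=\nabla_x^2F-\frac{\|\nabla_x\partial_aF\|^2}{\partial_a^2F},\qquad \partial_a^2F>0.\tag{14}
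$$
By (7), it suffices to prove that $n\|g\|^2+2\operatorname{div}g<0$ everywhere when $n$ is large. All estimates below are uniform in $x$ as $c=2\kappa\eta/n\to0$.

*The case $\nu=0$.* We differentiate the kernel in (5) and then restrict the integral to $\|u\|\le\sqrt a\le1$. This gives
$$
\operatorname{div}g\le\nabla^2_xF=-d\,a\,c^\kappa\int(a+\|u\|^2)^{-1-d/2}\pi(x+u)\,du\le-c^\kappa\langle x\rangle^{-q}/C .
$$
Splitting the next integral at $\|u\|=\langle x\rangle/2$ gives
$$
\|g\|\le c^\kappa\int\|u\|^{1-d}\pi(x+u)\,du\le Cc^\kappa\langle x\rangle^{1-d}.
$$
The claim follows because $q\le2d-2$ and $nc^\kappa\to0$.

*The case $\nu>2d/(d-2)$.* Put $p=\nu/2\in(1,\kappa)$ and $\gamma=q/p<d-2$. For $s\in\{\kappa-1,\kappa,\kappa+1\}$, define
$$
T_sf=c^\kappa\int(a+\|u\|^2)^{-s}f(x+u)\,du,\qquad I_s=\int(1+\|v\|^2)^{-s}dv .
$$
The integrals $I_s$ are finite, with $I_{\kappa-1}/I_\kappa=(\kappa-1)/(p-1)$ and $I_{\kappa+1}/I_\kappa=p/\kappa$.

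Let $f$ be a partial derivative of $\pi$ of order $j\in\{0,1,2\}$. Then $f$ is integrable, and
$$
\big|f(x+u)\mathbf 1_{\{\|u\|<\langle x\rangle/2\}}-f(x)\big|\le C\langle x\rangle^{-q-j}\min\{1,\|u\|\}.
$$
Substitute $u=\sqrt a\,v$, and use $a\le c$ and dominated convergence. This gives
$$
T_sf=c^\kappa I_s\,a^{d/2-s}\big[f(x)+o(1)\langle x\rangle^{-q-j}\big]+O\big(c^\kappa\langle x\rangle^{-2s}\big),\tag{15}
$$
where the last term accounts for $\|u\|\ge\langle x\rangle/2$.

The normalization $T_\kappa\pi=1$ now yields $c^\kappa I_\kappa a^{-p}\pi(x)=1+o(1)$. Hence $a\asymp c^{\kappa/p}\langle x\rangle^{-\gamma}$.

The last term of (15) is $o(a^{\kappa-s}\langle x\rangle^{-2})$. For $s\ge\kappa$ this is immediate. For $s=\kappa-1$ it follows from $p>1$ and $\gamma<d-2<2\kappa-4$. Therefore
$$
T_sf=\frac{I_s}{I_\kappa}\,a^{\kappa-s}\Big[\frac{f(x)}{\pi(x)}+o(1)\langle x\rangle^{-j}\Big].
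$$

We have $F=a/2+T_{\kappa-1}\pi/(2(\kappa-1))$, $\partial_aF=(1-T_\kappa\pi)/2$ and $\partial_a^2F=\kappa T_{\kappa+1}\pi/2$. Substituting into (14) gives $\|g\|\le Ca/\langle x\rangle$ and
$$
\operatorname{div}g=\frac a{2(p-1)}\left[\frac{\nabla^2\pi}\pi-\Big(1-\frac1p\Big)\frac{\|\nabla\pi\|^2}{\pi^2}+\frac{o(1)}{\langle x\rangle^{2}}\right].
$$
The first two terms in the bracket sum to
$$
-q\,\frac{d+(d-2-\gamma)\|x\|^2}{\langle x\rangle^4}\le-\frac{q(d-2-\gamma)}{\langle x\rangle^2}.
$$
Thus, for large $n$,
$$
n\|g\|^2+2\operatorname{div}g\le a\langle x\rangle^{-2}\,(Cna-1/C).
$$
This is negative for large $n$, because $na\le Cn^{1-\kappa/p}\to0$. ∎

### Proof of Theorem 3.8

After a linear change of coordinates, $H_0=I_d$ and $\Sigma=\Lambda$. Let $\tilde J$ be the objective (1) with $\Delta_n$ replaced by $\|h\|^2/2$, where $h=\theta-\theta_n$. Denote its minimizer by $\tilde Q$ and the mean of $\tilde Q$ by $\tilde m_n$.

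We first show that $\sqrt n\,\|m_n-\tilde m_n\|\to0$ almost surely. All the error terms below are uniform in the prior.

By Proposition 3.1 and Assumption 3.7, the densities of both $Q_n^\star$ and $\tilde Q$ satisfy $r\le C(n\min\{\|h\|^2,\|h\|\})^{-\kappa}$. On $\{\|h\|>n^{-1/4}\}$ this gives
$$
r\le Cn^{-\kappa/2},\qquad \sqrt n\,\|h\|\,r\le Cn^{1/4-\kappa/2}.
$$
For either measure $Q$, let $Q^\circ$ be obtained by moving the mass of this region to $\theta_n$. This does not increase the expected loss. It increases $D_\alpha$ by at most $o(1)$, and it moves the mean by $o(n^{-1/2})$.

On $\{\|h\|\le n^{-1/4}\}$, the ratio of the two losses is $1+o(1)$. Under each minimizer, its own loss has expectation at most $\kappa\eta/n$. Consequently,
$$
n\tilde J\big((Q_n^\star)^\circ\big)\le nJ(Q_n^\star)+o(1)\le nJ(\tilde Q^\circ)+o(1)\le n\tilde J(\tilde Q)+o(1).
$$
Lemma A.1(3) now gives $\sqrt n\,\|m_n-\tilde m_n\|\to0$.

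Next, $\sqrt n(\tilde m_n-\theta_0)=m(Z_n)$, where $Z_n=\sqrt n(\theta_n-\theta_0)$ and $m$ is the posterior mean map for sample size one and the rescaled prior. Every such map is $2\kappa$-Lipschitz. The functions $\min\{T,\|m(\cdot)\|^2\}$ are therefore uniformly bounded and uniformly Lipschitz. Replacing $Z_n$ by its weak limit $Z\sim\mathcal N(0,\Lambda)$ changes their expectations by $o(1)$, uniformly in the prior.

Finally, Gaussian integration by parts and Lemma A.1 give
$$
\begin{aligned}
\mathbb E\|m(Z)\|^2&=\operatorname{tr}\Lambda+\mathbb E\big[\|g(Z)\|^2+2\operatorname{tr}(\Lambda\,Dg(Z))\big]\\
&\le\operatorname{tr}\Lambda+2\kappa\big(\eta-(1-\alpha)\operatorname{tr}\Lambda+2\|\Lambda\|_{\rm op}\big)\,\mathbb EW(Z)\le\operatorname{tr}\Lambda .
\end{aligned}
$$
∎
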